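\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\kl}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\pcpt}{p_{\mathrm{CPT}}}
\newcommand{\pcrt}{p_{\mathrm{CRT}}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\newcommand{\ncpt}{n_{\mathrm{CPT}}}
\newcommand{\ncrt}{n_{\mathrm{CRT}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}

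\title{The hardness of testing conditional independence\\ when the base measure is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional permutation test (CPT) of Berrett, Wang, Barber and Samworth is a valid test of $X\indep Y\mid Z$ as soon as the distribution of $X\mid Z$ is known up to a base measure. We ask how much power \emph{any} test can draw from this knowledge. We consider alternatives whose density is within a factor $1\pm\eps$ of the conditionally independent law with the same $(X,Z)$ and $(Y,Z)$ marginals, where $\eps\le1/2$. Our main result is a hardness theorem. If the density of $(X,Z)$ with respect to the product of its marginals is almost surely at least $B$, then every test that has level $\alpha$ for all base measures has power at most $\alpha+Cn\eps/\sqrt B$. The bound holds against each alternative separately, with a universal constant and no assumption of smoothness or dimension. For the upper bounds, we assume a mean squared effect of order $\eps^2$ and let the statistic depend on the alternative. In a class of location models, the optimal sample size is then of order $\eps^{-2}+\sqrt B/\eps$, and the CPT attains it. In any model where the density above is of order $B$, the CPT needs $O(\eps^{-2}+B)$ observations, which is at most of the order of the square of the optimum. The square cannot be avoided: we construct a model in which the CPT needs order $B$ observations with every statistic, while a valid test based on counting ties needs only $O(\sqrt{B\log B})$.
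\end{abstract}

\section{Introduction}

Whether conditional independence can be tested depends on what the analyst knows about the confounding. With no knowledge at all and continuous data, Shah and Peters~\cite{shah} showed that a valid test of $X\indep Y\mid Z$ has no power against any alternative. With full knowledge of the conditional density $q(x\mid z)$ of $X$ given $Z$, the conditional randomization test (CRT) of Cand\`es et al.~\cite{candes} is valid, and it detects an effect of size $\eps$ with order $\eps^{-2}$ observations, however strong the confounding is.

Berrett, Wang, Barber and Samworth~\cite{berrett} identified a level of knowledge between these two. Their conditional permutation test (CPT) is unchanged when $q(x\mid z)$ is multiplied by a function of $x$ and renormalized. It therefore needs $q$ only up to a base measure, which amounts to knowing the odds ratio function between $X$ and $Z$~\cite{hychen}. This can be much less than knowing $q$. In a generalized linear model with canonical link, it is the regression coefficient without the baseline distribution. For images or text, it is the quantity targeted by contrastive learning~\cite{oord}, and no generative model is involved.

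The CPT shows that this knowledge is enough for validity. It does not tell us whether the resulting problem is closer to that of Cand\`es et al.\ or to that of Shah and Peters. In particular, when $X$ depends strongly on $Z$, few permutations of the observed values are plausible, and the CPT has little to compare the data with. Is this a weakness of permuting, or a limit on every method that uses the same knowledge?

\subsection{Summary of contributions}

We measure the strength of confounding by the density $L$ of $(X,Z)$ with respect to the product of its marginals, so that $\E\log L$ is the mutual information of $X$ and $Z$. We assume that $L$ exists, and that the alternative has density $1+\eps f$ with respect to its conditionally independent counterpart, where $|f|\le 1$ and $\eps\le1/2$. In the upper bounds on sample size below, $\E f^2$ is bounded away from zero, the statistic may depend on the alternative, and the CPT uses its exact permutation distribution.

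\begin{itemize}
\item \emph{A limit on all valid tests.} If $L\ge B$ almost surely, every test that is valid for all base measures has power at most $\alpha+Cn\eps/\sqrt B$ (Theorem~\ref{thm:hard}). This holds for every such model and every such alternative, even if the test is designed for that alternative. For jointly Gaussian $(X,Z)$, a more general form of the bound shows that the sample size must be exponential in the mutual information.
\item \emph{Optimality of the CPT.} For $d$-dimensional location models with a bounded design density on the unit cube and bounded noise of scale $\tau$, the optimal sample size is of order $\eps^{-2}+\tau^{-d/2}/\eps$, and the CPT attains it (Corollary~\ref{cor:location}). For effects of order $n^{-1/2}$ there is a dichotomy in arbitrary models. If $L/n\to\infty$ in probability, no valid test has power. If $L/n\to0$ in probability, the CPT is as powerful as the CRT (Corollary~\ref{cor:rootn}).
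\item \emph{The price of permuting.} If $L$ is almost surely of order $B$, the CPT needs at most order $\eps^{-2}+B$ observations, so it loses at most a square relative to the best valid test (Corollary~\ref{cor:square}). There is a model in which it does lose a square, up to a logarithm, to a new test that is also valid in finite samples (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Background}\label{sec:background}

We observe $n$ independent copies of $(X,Y,Z)$, with values in standard Borel spaces. Write $W=(Y,Z)$, let $\X,\Y,\Z,\W$ be the data vectors, and let $\X_{()}$ be the multiset of the entries of $\X$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

\subsection{The CRT and the CPT}

Let $Q(\cdot\mid z)$ be the law of $X$ given $Z=z$, with density $q(\cdot\mid z)$ relative to a fixed $\sigma$-finite measure. Both tests compare a statistic $T(\X,\W)$ with its value at a copy $\X'$. The CRT draws $X_i'\sim Q(\cdot\mid Z_i)$ independently. The CPT sets $X_i'=X_{\pi(i)}$, where the permutation $\pi$ has probability proportional to $\prod_iq(X_{\pi(i)}\mid Z_i)$. Under the null, the CPT copy is a draw from the law of $\X$ given
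\[
\G=\sigma(\X_{()},\W).
\]
We write $\pcrt$ and $\pcpt$ for the probability that $T(\X',\W)\ge T(\X,\W)$, given the data. These are the limits of the usual Monte Carlo p-values as the number of independent copies grows.

Let $\mathcal N(q)$ be the set of laws under which $X\indep Y\mid Z$ and the density of $X$ given $Z=z$ is proportional to $q(x\mid z)h(x)$ for some function $h\ge0$. The law of $(Y,Z)$ is unrestricted. We call a test $\phi$, with values in $[0,1]$, \emph{valid at level $\alpha$} if $\E\phi\le\alpha$ under every law in $\mathcal N(q)$. The CPT is valid in this sense with any statistic \cite[Theorem~1 and Section~3.1]{berrett}. The CRT in general is not.

\subsection{Hardness results}

The theorem of Shah and Peters~\cite{shah} has been extended to discrete confounders with few repeated values by Kim et al.~\cite{kim}, and to pointwise asymptotic guarantees by Sutherland~\cite{sutherland}. Lower bounds for restricted nulls are known for finite alphabets~\cite{canonne}, under smoothness~\cite{neykov} and under stochastic monotonicity~\cite{hore}. In these works the least favorable nulls may alter the odds ratio between $X$ and $Z$. In our problem they may not.

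Our proof builds on two earlier ideas. One is to replace a distribution by the empirical distribution of a much larger ghost sample, as in~\cite{barber,kim}. The other is to imitate an effect by perturbing two nuisance functions in a correlated way, as Robins et al.~\cite{robins} do with random signs on the cells of a partition. A general odds ratio has no suitable partition, and our main task is to construct the correlated perturbations without one.

\subsection{Other work on power}

Katsevich and Ramdas~\cite{katsevich} study the power of the CRT, and {\L}az\k{e}cka et al.~\cite{lazecka} compare randomization with permutation for discrete data. Bordino and Berrett~\cite{bordino} prove minimax optimality of a two-sample test based on non-uniform permutations, and they name non-asymptotic power guarantees for the CPT as a possible extension. Chen, Hore and Barber~\cite{chen} show that, under smoothness, local permutation tests with bins of size two lose only a constant factor against the likelihood ratio test. Theorem~\ref{thm:cover} uses a similar pairing. The information left in unmatched samples is the subject of the broken sample problem, and Theorem~\ref{thm:general} uses the second moment calculation of Bai and Hsing~\cite{bai}; see also Jiao, Wu and Xu~\cite{jiao}.

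\section{A limit on the power of every valid test}\label{sec:hard}

Let $P$ be an alternative, under which $X\mid Z$ has law $Q$. Let $\mu$, $\zeta$ and $\nu$ be the laws of $X$, $Z$ and $W$ under $P$, and define
\[
L(x,z)=\frac{\mathrm{d}P_{XZ}}{\mathrm{d}(\mu\times\zeta)}(x,z)=\frac{q(x\mid z)}{\int q(x\mid z')\,\zeta(\mathrm{d}z')}.
\]
Probabilities and expectations involving $L$ refer to $L(X,Z)$ under $P$. If $Z$ is a uniform label for one of $B$ strata and $X$ reveals this label, then $L=B$. In general, $L$ plays the role of a number of strata.

Let $P_0$ be the law with the same $(X,Z)$ and $(Y,Z)$ marginals as $P$, under which $X\indep Y\mid Z$. We assume throughout that
\begin{equation}\label{eq:alt}
r:=\frac{\mathrm{d}P}{\mathrm{d}P_0}=1+\eps f,\qquad |f|\le1,\qquad 0<\eps\le\tfrac12,
\end{equation}
and we write $\sigma^2=\E_0f^2$, where $\E_0$ is expectation under $P_0$. Since the marginals agree,
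\begin{equation}\label{eq:center}
\E_0[f\mid X,Z]=\E_0[f\mid Y,Z]=0.
\end{equation}

Say that a set $A$ of pairs $(x,z)$ is \emph{$B$-thin} if
\[
\mu\{x':(x',z)\in A\}\le 1/B\quad\text{and}\quad\zeta\{z':(x,z')\in A\}\le1/B
\]
for almost every $z$ and $x$. The set $\{L\ge B\}$ is always $B$-thin, by Markov's inequality, because $L$ integrates to one in each argument. All proofs not given in the text are in Appendix~\ref{app}.

\begin{theorem}\label{thm:hard}
Assume~\eqref{eq:alt}, and let $A$ be $B$-thin. For every $n$ and every test $\phi$ that is valid at level $\alpha$,
\[
\E_P\,\phi\ \le\ \alpha+C\eps\left\{\frac{n}{\sqrt B}+\sqrt{n\,P\{(X,Z)\notin A\}}\right\}.
\]
In particular, if $L\ge B$ almost surely, the power is at most $\alpha+Cn\eps/\sqrt B$.
\end{theorem}

The test may depend on $P$, so the theorem applies to each alternative individually. The proof also uses only part of the null hypothesis, namely the laws $h(x)g(y,z)P_0$ with $h$ and $g$ bounded.

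The rate has a simple reading in the stratified example. With $n\le B$ observations, only about $n^2/B$ pairs share a stratum, and a test that compares observations within strata has a signal-to-noise ratio of order $\eps\sqrt{n^2/B}$. Theorem~\ref{thm:hard} says that no odds ratio with $L\ge B$ is more useful than this one, whatever its structure.

The idea of the proof is as follows. Draw $\log h$ and $\log g$ as jointly Gaussian random fields, with cross-covariance $K=\one_A\log r$. Each draw gives a null distribution, but the average of $h(x)g(w)$, suitably normalized, is $e^{K(x,w)}$. A single observation therefore appears to come from $P$. Two different observations rarely interact through $K$, because $A$ is thin. The difficulty is that $K$ can have very high rank, and fields with this cross-covariance may then need enormous variances. We resolve this by first restricting $X$ to a random collection of about $B/\eps^2$ small cells. A sample of size $n\ll\sqrt B/\eps$ does not reveal the restriction, and on these cells $K$ has a factorization with variances of constant order.

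\subsection{Gaussian confounding}

\begin{corollary}\label{cor:gauss}
Assume~\eqref{eq:alt}, and let $(X,Z)$ be a nondegenerate Gaussian vector of any dimension, with mutual information $I$ between $X$ and $Z$. Every test that is valid at level $\alpha$ has power at most $\alpha+C(ne^{-I/9})^{1/2}$.
\end{corollary}

\begin{proof}
Let $\rho_j$ be the canonical correlations, so that $I=-\frac12\sum_j\log(1-\rho_j^2)$. In canonical coordinates, $\log L-I$ has the law of $\sum_j\rho_jU_jV_j$, with $U_j,V_j$ independent standard normals. For $s\in[0,1]$,
\[
\E e^{-s(\log L-I)}=\prod_j(1-s^2\rho_j^2)^{-1/2}\le e^{s^2I}.
\]
Taking $s=1/3$ gives $P\{L<e^{I/3}\}\le e^{-I/9}$. We may assume $n\le e^{I/9}$, and then Theorem~\ref{thm:hard} with $B=e^{I/3}$ and $A=\{L\ge B\}$ gives the result.
\end{proof}

For example, if $X$ has $d$ coordinates, each correlated with its own independent confounder at a fixed nonzero level, then every valid test needs a sample size exponential in $d$. The sample size needed by the CRT does not depend on $d$.

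\section{Optimality of the CPT}\label{sec:opt}

To compare sample sizes, fix $\alpha=0.05$. Let $\nopt$ be the smallest $n$ for which some valid test has power at least $0.9$ against $P$. Define $\ncpt$ and $\ncrt$ in the same way for the CPT and the CRT, each with the best choice of statistic. Since $\kl(P,P_0)\le\eps^2$, Pinsker's inequality shows that all three are at least $c\eps^{-2}$. Together with Theorem~\ref{thm:hard}, this gives
\begin{equation}\label{eq:lower}
\ncpt\ \ge\ \nopt\ \ge\ c\left(\frac1{\eps^2}+\frac{\sqrt B}{\eps}\right)
\end{equation}
whenever $(X,Z)$ lies almost surely in a $B$-thin set.

\subsection{When is the lower bound attained?}

The CPT attains~\eqref{eq:lower} when the conditional laws $Q(\cdot\mid z)$ can be sorted into order $B$ groups of similar laws. The required similarity is a constant, and does not tighten as $n$ grows or $\eps$ shrinks.

\begin{theorem}\label{thm:cover}
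Assume~\eqref{eq:alt} with $\sigma\ge\kappa>0$. Suppose that the range of $Z$ can be partitioned into $m$ cells such that $\tv\big(Q(\cdot\mid z),Q(\cdot\mid z')\big)\le\kappa^2/16$ whenever $z$ and $z'$ are in the same cell. Then
\[
\ncpt\le C_\kappa\left(\frac1{\eps^2}+\frac{\sqrt m}{\eps}\right),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:location}
Assume~\eqref{eq:alt} with $\sigma\ge\kappa>0$. Let $X=u(Z)+\tau\xi\in\R^d$, where $0<\tau\le1$, the vector $u(Z)$ has a density on $[0,1]^d$ bounded by $1/\kappa$, and $\xi$ is independent of $Z$ with a density supported in the unit ball. Then
\[
\nopt\asymp\ncpt\asymp\frac1{\eps^2}+\frac{1}{\eps\,\tau^{d/2}},
\]
with constants depending only on $d$, $\kappa$ and the law of $\xi$.
\end{corollary}

\begin{proof}
Both $u(Z)$ and $X$ have densities bounded by $1/\kappa$, so $\{|x-u(z)|\le\tau\}$ is $B$-thin for some $B\asymp\tau^{-d}$. The lower bound is then~\eqref{eq:lower}. Translation is continuous in $L^1$, so cutting $[0,1]^d$ into cubes of side a small multiple of $\tau$ gives a partition as in Theorem~\ref{thm:cover}, with $m\asymp\tau^{-d}$.
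\end{proof}

The dimension of $Z$ plays no role here, and $f$ need not be smooth.

\subsection{General models}

Without a condition like that of Theorem~\ref{thm:cover}, there may be very few pairs of observations that can be swapped, and the CPT must rely on longer cycles. We can still bound its power, by bounding the information that it gives up when it conditions on $\X_{()}$. Define
\[
\theta_n=\E\min\{1,L/n\}.
\]

\begin{theorem}\label{thm:general}
Assume~\eqref{eq:alt}. If the CRT and the CPT use the same statistic, then for all $0<\alpha'<\alpha<1$,
\begin{equation}\label{eq:every}
P\{\pcrt\le\alpha'\text{ and }\pcpt>\alpha\}\le\frac{14\,n\eps^2\,\theta_n\log(e/\theta_n)+\log2}{\log(\alpha/\alpha')}.
\end{equation}
If $\sigma>0$ and the statistic is $T=\sum_i\log r(X_i,W_i)$, then
\begin{equation}\label{eq:lr}
P\{\pcrt>\alpha\}\le\frac{C\log(e/\alpha)}{n\eps^2\sigma^2},\qquad
P\{\pcpt>\alpha\}\le\frac{C\log(e/\alpha)}{n\eps^2\sigma^2}+\frac{C\,\theta_n\log(e/\theta_n)}{\sigma^2}.
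\end{equation}
\end{theorem}

Thus $\ncrt\asymp\eps^{-2}$ when $\sigma$ is bounded below. If $L\le B$, then $\theta_n\le B/n$, and combining~\eqref{eq:lr} with~\eqref{eq:lower} gives the following.

\begin{corollary}\label{cor:square}
Assume~\eqref{eq:alt} with $\sigma\ge\kappa>0$, and suppose that $\kappa B\le L\le B$ almost surely. With constants depending only on $\kappa$,
\[
c\left(\frac1{\eps^2}+\frac{\sqrt B}\eps\right)\le\nopt\le\ncpt\le C\left(\frac1{\eps^2}+B\right),
\qquad\text{and so}\qquad
\frac{\ncpt}{\ncrt}\le C\left(\frac{\nopt}{\ncrt}\right)^2.
\]
\end{corollary}

In these models, if any valid test comes within a constant factor of the CRT, then so does the CPT.

For effects of order $n^{-1/2}$, the upper and lower bounds meet without any condition on the spread of $L$. In the next result the spaces, $q$ and $f$ may all change with $n$. We write $\Phi$ for the standard normal distribution function.

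\begin{corollary}\label{cor:rootn}
Assume~\eqref{eq:alt} with $\eps=t/\sqrt n$ for a fixed $t>0$, and suppose that $\sigma\to\sigma_*>0$. Fix $\alpha\in(0,1)$. The CRT with $T=\sum_i\log r(X_i,W_i)$ has limiting power $\Phi(\Phi^{-1}(\alpha)+t\sigma_*)$.
\begin{enumerate}
\item[(a)] If $L/n\to\infty$ in probability, every sequence of valid tests has power at most $\alpha+o(1)$.
\item[(b)] If $L/n\to0$ in probability, the CPT with the same statistic has the same limiting power as the CRT.
\end{enumerate}
\end{corollary}

In the Gaussian model, $\log L$ has mean $I$ and variance $\sum_j\rho_j^2\le2I$. Cases (a) and (b) therefore hold when $(I-\log n)/\sqrt{\log n}$ tends to $+\infty$ and to $-\infty$, respectively. The value $I=\log n$ is also known as the threshold for nearly exact matching of two high-dimensional Gaussian databases~\cite{dai,jiao}. It is natural that a permutation test fails once the matching between $\X_{()}$ and $\Z$ can be recovered. Part (a) says that every other valid test fails there too.

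\section{A valid test that beats the CPT}\label{sec:gap}

For an effect of constant size, Corollary~\ref{cor:square} leaves a gap between $\sqrt B$ and $B$. We now show that the CPT can be at one end of this gap while the best valid test is at the other.

\begin{theorem}\label{thm:gap}
For every sufficiently large integer $B$, there is an alternative on finite spaces satisfying~\eqref{eq:alt}, with $\eps=1/2$, $\sigma=1$ and $L=B$ almost surely, such that
\[
c\sqrt B\le\nopt\le C\sqrt{B\log B}\qquad\text{and}\qquad B/4\le\ncpt\le CB.
\]
\end{theorem}

\paragraph{The model.} Let $d$ be an even integer of order $\log B$, and fix words $c^1,\dots,c^{B^3}$ in $(\mathbb Z/B\mathbb Z)^d$. The proof chooses them at random. Let the index $N\in\{1,\dots,B^3\}$, the shift $S\in\mathbb Z/B\mathbb Z$ and the position $J\in\{1,\dots,d\}$ be independent and uniform, and set
\[
Z=(N,S),\qquad X=(J,\ c^N_J+S),\qquad \chi(X)=(-1)^J.
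\]
The response $Y\in\{-1,1\}$ has conditional mean $\chi(X)/2$ given $(X,Z)$. Then $X$ is uniform on $m=dB$ points, $L=B$, and $f=y\chi(x)$.

\paragraph{The test.} Reject when all three of the following hold:
\begin{enumerate}
\item the indices $N_1,\dots,N_n$ are distinct;
\item the number of pairs $i<i'$ with $X_i=X_{i'}$ is at most $2\binom n2/m$;
\item the sample covariance of $Y$ and $\chi(X)$ is at least $1/4$.
\end{enumerate}

The third condition alone is not a valid test, since a change of base measure can make $\chi(X)$ depend on $Z$. We show that, to produce a large covariance in this way, a null distribution must concentrate either $X$ or $N$ on a small set. The first two conditions detect this with order $\sqrt m$ observations. The CPT, in contrast, needs a cycle of observations that can pass their $X$ values to one another, and a cycle that changes the data is unlikely to appear until $n$ is of order $B$.

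\section{Discussion}

Knowing $X\mid Z$ up to a base measure does not remove the hardness of conditional independence testing. It limits the hardness to a range of sample sizes that is set by the strength of the confounding. For the bounded effects studied here, the poor power of the CPT under strong confounding is unavoidable in the location models of Corollary~\ref{cor:location}, and at the scale $n^{-1/2}$ in any model with $L/n\to\infty$. An analyst in these situations needs further information, such as the base measure or smoothness of the law of $Y\mid Z$.

Several questions remain. We have not determined $\nopt$ for a general model when $\eps\gg B^{-1/2}$, and Corollary~\ref{cor:square} only places it between $\sqrt B/\eps$ and $B$. The test of Section~\ref{sec:gap} is specific to its model and its constants are large, so it shows that an improvement is possible without providing a practical method. We have also not optimized the constant in Theorem~\ref{thm:hard}. Our upper bounds concern a single alternative and the exact permutation distribution, and they do not account for adaptation or for the mixing of a sampler. Finally, we assume that there is no additional unlabeled sample of $(X,Z)$. Such a sample carries information about the base measure, and it would be useful to know how large it must be to change the rates.

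\appendix

\section{Proofs}\label{app}

\subsection{Proving the hardness result}

\begin{lemma}\label{lem:mix}
Assume~\eqref{eq:alt}. Let $k\ge n^2$ be an integer, and let $K(x,w)$ satisfy $|K|\le1$ and
\begin{equation}\label{eq:rowcol}
\int K(x',w)^2\,\mu(\mathrm{d}x')\le\frac1k,\qquad\int K(x,w')^2\,\nu(\mathrm{d}w')\le\frac1k
\end{equation}
for almost every $w$ and $x$. Suppose that $\phi$ has level $\alpha$ under every probability law $h(x)g(w)P_0$ with $h,g\ge0$ bounded. Then
\[
\E_P\,\phi\le\alpha+C\left\{\frac{n^2}{k}+n\,\E_P(K-\log r)^2\right\}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Under $h(x)g(w)P_0$, the density of $X$ given $W=(y,z)$ is proportional to $q(x\mid z)h(x)$, so this law belongs to $\mathcal N(q)$. By~\eqref{eq:alt}, $|\log r|\le2\eps\le1$. If $B/(4\eps^2)<n^2$, the bound is trivial. Otherwise, apply Lemma~\ref{lem:mix} with $K=\one_A\log r$ and $k=\lfloor B/(4\eps^2)\rfloor\ge B/(8\eps^2)$. Condition~\eqref{eq:rowcol} holds because $A$ is $B$-thin.
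\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We may assume that $K$ depends on $x$ only through a finite partition. Indeed, take increasing finite partitions that generate the Borel sets, and replace $K(\cdot,w)$ by its $\mu$-average on each cell. Jensen's inequality preserves~\eqref{eq:rowcol} and the bound $|K|\le1$. By martingale convergence, these averages tend to $K$ almost everywhere for $\mu\times\nu$. Since $P\ll\mu\times\nu$, they also converge in $L^2(P)$.

\medskip\noindent\emph{Step 1: restricting to $k$ random cells.}
Draw cells $S_1,\dots,S_k$ of the partition independently, each according to its $\mu$-probability. In this proof, an expectation $\E$ without a subscript is over these cells. Given the cells, let $\hP$ be the law of $\xi=(j,x,w)$, where $j$ is uniform on $\{1,\dots,k\}$ and $(x,w)\sim P(\cdot\mid X\in S_j)$. Define $\hP_0$ from $P_0$ in the same way. The laws $P$ and $P_0$ have the same $X$ marginal, so $\mathrm{d}\hP/\mathrm{d}\hP_0=r$.

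In $n$ draws from $\hP$, the labels $j$ are distinct with probability at least $1-n^2/(2k)$. Given distinct labels, and averaging over the cells, the pairs $(x,w)$ are independent with law $P$. Hence
\begin{equation}\label{eq:ghost}
\E_P\,\phi\le\E\big[\E_{\hP}\,\phi\big]+\frac{n^2}{2k}.
\end{equation}

Write $K(j,w)$ for the value of $K(\cdot,w)$ on $S_j$, and $\widehat\nu$ for the law of $w$ under $\hP$. Define
\begin{align*}
\col(w)&=\sum_{l=1}^kK(l,w)^2,\\
\row(j)&=k\int K(j,w)^2\,\widehat\nu(\mathrm{d}w)=\sum_{l=1}^k\int K(j,w)^2\,P(\mathrm{d}w\mid X\in S_l).
\end{align*}
Let the cells be random and $\xi\sim\hP$, and condition on $j$, $S_j$ and $w$. In each sum, the term $l=j$ is at most one. The other terms are independent, lie in $[0,1]$, and have mean at most $1/k$ by~\eqref{eq:rowcol}. Therefore, for every $\lambda>0$,
\begin{equation}\label{eq:mgf}
\max\left\{\E\int e^{\lambda\,\col}\,\mathrm{d}\hP,\ \ \E\int e^{\lambda\,\row}\,\mathrm{d}\hP\right\}\le\exp(\lambda+e^\lambda-1).
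\end{equation}
Set $t=(\log k)/64$ and $\tK(j,w)=K(j,w)\one\{\row(j)\le t,\ \col(w)\le t\}$. By~\eqref{eq:mgf} with $\lambda=64$, we have $\E\hP\{\tK\ne K\}\le C/k$. The function $\Delta=\tK-\log r$ thus satisfies $|\Delta|\le2$ and
\begin{equation}\label{eq:delta}
\E\int\Delta^2\,\mathrm{d}\hP\le2\,\E_P(K-\log r)^2+\frac Ck.
\end{equation}

\medskip\noindent\emph{Step 2: factorizing $\tK$.}
Let $\psi(w)\in\R^k$ have entries $\tK(j,w)$, and let $e_j$ be the $j$th basis vector. Define
\[
\Gamma=k\int\psi\psi^\top\mathrm{d}\widehat\nu,\qquad R=(\mathrm{Id}+\Gamma)^{1/2},\qquad a(j)=R^{1/2}e_j,\qquad b(w)=R^{-1/2}\psi(w).
\]
Then
\begin{equation}\label{eq:factor}
\langle a(j),b(w)\rangle=\tK(j,w).
\end{equation}
We have $\int aa^\top\mathrm{d}\hP=R/k$ and, since $\Gamma\preceq R^2$, also $\int bb^\top\mathrm{d}\hP\preceq R/k$. The centered vector
\[
v(\xi)=a(j)+b(w)-\int(a+b)\,\mathrm{d}\hP
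\]
therefore satisfies $\int vv^\top\mathrm{d}\hP\preceq4R/k$. Moreover,
\begin{align*}
a(j)^\top Ra(j)&=1+\Gamma_{jj}\le1+\min\{\row(j),t\},\\
b(w)^\top Rb(w)&=|\psi(w)|^2\le\min\{\col(w),t\}.
\end{align*}
Let $\rho(\xi)$ be the sum of these two upper bounds, and put $s(\xi)=4\rho(\xi)+4\int\rho\,\mathrm{d}\hP$. Since $R\succeq\mathrm{Id}$,
\begin{equation}\label{eq:s}
|v|^2\le v^\top Rv\le s\le s_{\max}:=8+\tfrac14\log k.
\end{equation}
Jensen's inequality gives $\int e^{2s}\mathrm{d}\hP\le\int e^{16\rho}\mathrm{d}\hP$. By~\eqref{eq:mgf} and the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:smoment}
\E\int se^s\,\mathrm{d}\hP\le C.
\end{equation}
The kernel $H(\xi,\xi')=\langle v(\xi),v(\xi')\rangle$ now has the three properties that we need:
\begin{equation}\label{eq:H}
\int H(\xi,\cdot)\,\mathrm{d}\hP=0,\qquad\int H(\xi,\cdot)^2\,\mathrm{d}\hP\le\frac{4s(\xi)}k,\qquad|H(\xi,\xi')|\le\frac{s(\xi)+s(\xi')}2.
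\end{equation}

\medskip\noindent\emph{Step 3: a mixture of nulls.}
For $\gamma\in\R^k$, define
\[
\ell_\gamma(\xi)=\exp\Big\{\tK(\xi)+\langle\gamma,v(\xi)\rangle-\tfrac12|v(\xi)|^2\Big\},\qquad
m(\gamma)=\int\ell_\gamma\,\mathrm{d}\hP_0,\qquad P_\gamma=\frac{\ell_\gamma\,\hP_0}{m(\gamma)}.
\]
By~\eqref{eq:factor}, the cross term in $|v|^2/2$ cancels $\tK$. Thus $\ell_\gamma(\xi)=h_\gamma(j)g_\gamma(w)$ for bounded positive functions $h_\gamma$ and $g_\gamma$. Under $P_\gamma$, the pair $(x,w)$ has density
\[
\frac{g_\gamma(w)}{m(\gamma)}\sum_{j=1}^k\frac{h_\gamma(j)\one\{x\in S_j\}}{k\,\mu(S_j)}
\]
with respect to $P_0$, so $\phi$ has level $\alpha$ under $P_\gamma$. It then has level $\alpha$ under the mixture $M$ of the product laws $P_\gamma^n$ over $\gamma\sim N(0,\mathrm{Id})$.

Fix $\xi_1,\dots,\xi_n$ and write $V=\sum_iv(\xi_i)$. Completing the square in the Gaussian integral, and then applying Jensen's inequality to $u\mapsto u^{-n}$, gives
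\begin{align*}
\frac{\mathrm{d}M}{\mathrm{d}\hP^n}(\xi_1,\dots,\xi_n)
&=\exp\Big\{\sum_i\Delta(\xi_i)+\sum_{i<i'}H(\xi_i,\xi_{i'})\Big\}\ \E_{\gamma\sim N(V,\mathrm{Id})}\big[m(\gamma)^{-n}\big]\\
&\ge\exp\Big\{\sum_i\Delta(\xi_i)+\sum_{i<i'}H(\xi_i,\xi_{i'})\Big\}\Big(\int e^{\Delta(\xi)+\sum_iH(\xi,\xi_i)}\,\hP(\mathrm{d}\xi)\Big)^{-n}.
\end{align*}
In the second line we used $\E_{\gamma\sim N(V,\mathrm{Id})}\,\ell_\gamma=\exp\{\tK+\langle V,v\rangle\}$ and $e^{\tK}\hP_0=e^\Delta\hP$.

\medskip\noindent\emph{Step 4: the mixture is close to the alternative.}
Take logarithms and integrate with respect to $\hP^n$. The sum over pairs has mean zero, and Jensen's inequality for the last factor yields
\begin{equation}\label{eq:kl}
\kl(\hP^n,M)\le-n\int\Delta\,\mathrm{d}\hP+n\log\int e^{\Delta(\xi)}\Big(\int e^{H(\xi,\cdot)}\,\mathrm{d}\hP\Big)^n\hP(\mathrm{d}\xi).
\end{equation}
The inner integral is at most $1+D(\xi)$, where $D(\xi)=\int H(\xi,\cdot)^2e^{|H(\xi,\cdot)|}\,\mathrm{d}\hP$. By~\eqref{eq:s}, \eqref{eq:H} and $n\le\sqrt k$,
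\[
nD(\xi)\le4k^{-1/2}s_{\max}e^{s_{\max}}\le C,
\]
and so $(1+D)^n\le1+CnD$. Next, $e^{|H(\xi,\xi')|}\le(e^{s(\xi)}+e^{s(\xi')})/2$, so the symmetry of $H$ and~\eqref{eq:H} give
\[
\int D\,\mathrm{d}\hP\le\frac4k\int se^s\,\mathrm{d}\hP.
\]
Using $\log u\le u-1$ and $|\Delta|\le2$ in~\eqref{eq:kl}, we obtain
\[
\kl(\hP^n,M)\le n\int(e^\Delta-1-\Delta)\,\mathrm{d}\hP+Cn^2\int D\,\mathrm{d}\hP
\le Cn\int\Delta^2\,\mathrm{d}\hP+\frac{Cn^2}k\int se^s\,\mathrm{d}\hP.
\]
By Pinsker's inequality, $\E_{\hP}\,\phi-\alpha$ is at most the square root of the right-hand side. Average over the cells using Jensen's inequality, \eqref{eq:delta} and~\eqref{eq:smoment}, and substitute the result in~\eqref{eq:ghost}. Since $n^2/k\le1$, this proves the lemma.
\end{proof}

\subsection{Proving the power guarantees for the CPT}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If a rejection region $\mathcal R$ satisfies $P_0(\mathcal R\mid\G)\le\alpha$, then the CPT with statistic $\one_{\mathcal R}$ rejects on $\mathcal R$. It is therefore enough to construct such a region with power $0.9$.

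Call a cell \emph{useful} if the mean of $f^2$ under $P_0$, given that $Z$ is in the cell, is at least $\kappa^2/2$. Since $|f|\le1$, the useful cells have total probability $p\ge\kappa^2/2$. Within each useful cell, form disjoint pairs of observations in order of their indices. Let $N$ be the total number of pairs. For a pair, labeled $1$ and $2$, define
\[
\omega=\min\left\{1,\frac{q(X_2\mid Z_1)\,q(X_1\mid Z_2)}{q(X_1\mid Z_1)\,q(X_2\mid Z_2)}\right\},\qquad U=\omega\,\{f(X_1,W_1)-f(X_2,W_1)\}.
\]
Let $\mathcal R$ be the event that the sum of the $U$'s exceeds $10\sqrt N$.

Under $P_0$, condition on $\W$, on the unordered $X$ values of each pair, and on the unpaired $X$ values. This is finer than conditioning on $\G$. The $U$'s are then independent and bounded by $2$. They have mean zero, because $\omega\,q(X_1\mid Z_1)q(X_2\mid Z_2)$ is symmetric in $X_1$ and $X_2$. Chebyshev's inequality gives $P_0(\mathcal R\mid\G)\le0.04$.

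For the power, condition on the cell labels of all observations. The pairs are independent. Since $\E_0U=0$ and $U$ does not involve $Y_2$, equation~\eqref{eq:center} gives
\[
\E_PU=\eps\,\E_0\big[\omega f(X_1,W_1)\{f(X_1,W_1)-f(X_2,W_1)\}\big].
\]
Also $\E_0[f(X_1,W_1)f(X_2,W_1)]=0$, by~\eqref{eq:center} applied to $X_1$ given $W_1$. Given $Z_1$ and $Z_2$, the mean of $1-\omega$ is the total variation distance between $Q(\cdot\mid Z_1)\times Q(\cdot\mid Z_2)$ and $Q(\cdot\mid Z_2)\times Q(\cdot\mid Z_1)$, which is at most $\kappa^2/8$. Hence $\E_PU\ge\eps(\kappa^2/2-\kappa^2/4)=\eps\kappa^2/4$. By Chebyshev's inequality, $\mathcal R$ has conditional probability at least $0.95$ once $N\ge C/(\eps^2\kappa^4)$.

It remains to count the pairs. Let $n_j$ be the number of observations in the $j$th useful cell, with mean $\lambda_j$. For $n\ge2$, elementary binomial bounds give
\[
\E\lfloor n_j/2\rfloor\ge c\min(\lambda_j,\lambda_j^2),\qquad\mathrm{Var}\lfloor n_j/2\rfloor\le\min(\lambda_j,\lambda_j^2).
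\]
Increasing functions of different multinomial counts have nonpositive covariance~\cite{joag}, so $\mathrm{Var}\,N\le C\,\E N$. By the Cauchy--Schwarz inequality,
\[
\E N\ge c\sum_j\frac{\lambda_j^2}{1+\lambda_j}\ge\frac{c\,(np)^2}{m+np}.
\]
When $n\ge C_\kappa(\eps^{-2}+\sqrt m/\eps)$, the required number of pairs is therefore present with probability at least $0.95$.
\end{proof}

We turn to Theorem~\ref{thm:general}. The laws $P$ and $P_0$ agree on $\W$ and on $(\X,\Z)$, and under $P_0$ the vectors $\X$ and $\Y$ are independent given $\Z$. The Kullback--Leibler divergence between the restrictions of $P^n$ and $P_0^n$ to $\G$ is therefore the conditional mutual information $I(\X_{()};\Y\mid\Z)$ under $P$.

\begin{lemma}\label{lem:info}
Let $|f|\le1$ satisfy~\eqref{eq:center}. For $0\le\eps\le1$, under the law $(1+\eps f)P_0$,
\[
I(\X_{()};\Y\mid\Z)\le14\,n\eps^2\,\theta_n\log(e/\theta_n).
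\]
\end{lemma}

\begin{proof}
\emph{The case $\eps=1$.} Write $P=(1+f)P_0$ and $p=P\{L>n\}\le\theta_n$. Let $\mathcal B$ be the set of indices with $L(X_i,Z_i)>n$. Its entropy is at most $np\log(e/p)$, and given $\mathcal B$ the observations are independent. We reveal $\mathcal B$ and the individual values $X_i$, $i\in\mathcal B$. Each of these observations contributes conditional mutual information at most $\kl(P(\cdot\mid L>n),P_0)\le\log(2/p)$, because conditional mutual information is the smallest divergence from a conditionally independent law. Therefore
\begin{equation}\label{eq:split}
I(\X_{()};\Y\mid\Z)\le np\log(e/p)+np\log(2/p)+\E I_{n-|\mathcal B|},
\end{equation}
where $I_m$ is the mutual information between $\X_{()}$ and $\W$ in a sample of size $m$ from $P(\cdot\mid L\le n)$. The last term is absent if $p=1$.

Put $F=L(1+f)\one\{L\le n\}$. After a uniform shuffle of its $X$ values, this sample has density
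\[
\Lambda=\frac1{m!\,(1-p)^m}\sum_\pi\prod_{i=1}^mF(x_{\pi(i)},w_i)
\]
with respect to $\mu^m\times\nu^m$. Hence $I_m\le\int\Lambda\log\Lambda\le\log\int\Lambda^2$. Regard $F$ as an integral operator. It is nonnegative and integrates to at most one in each argument, so it is a contraction. Its squared Hilbert--Schmidt norm is at most $2\E[L\one\{L\le n\}]\le V:=2n\theta_n$. Thus $\mathrm{tr}\,(FF^*)^l\le V$ for every $l\ge1$. Expanding the square over cycles, as in~\cite{bai,jiao},
\[
(1-p)^{2m}\int\Lambda^2=\frac1{m!}\sum_\pi\ \prod_{\text{cycles }\mathfrak c\text{ of }\pi}\mathrm{tr}\,(FF^*)^{|\mathfrak c|}\le\frac{V(V+1)\cdots(V+m-1)}{m!}.
\]
The logarithm of the right-hand side is at most $\int_0^n\log(1+V/u)\,\mathrm{d}u\le V+V\log(1+n/V)$. Also, $-2(n-|\mathcal B|)\log(1-p)$ has mean at most $2np$. Substituting in~\eqref{eq:split},
\[
I(\X_{()};\Y\mid\Z)\le np\{3+\log2+2\log(1/p)\}+V\{1+\log(1+n/V)\}\le7n\theta_n\log(e/\theta_n),
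\]
where we used that the first term increases with $p$.

\medskip\noindent\emph{General $\eps$.} We compare a weak effect with a strong effect that is erased at random, a standard device for strong data processing inequalities~\cite{polyanskiy}. For $\mathbf t\in[0,1]^n$, let $\mathcal I(\mathbf t)$ be the value of $I(\X_{()};\Y\mid\Z)$ when observation $i$ has law $(1+t_if)P_0$. Write $\varphi(u)=(1+u)\log(1+u)-u$. By the chain rule and~\eqref{eq:center},
\[
\mathcal I(\mathbf t)=I(\X_{()};\Y_{-i}\mid\Z)+\E\int\varphi\big(t_i\bar f_i(y)\big)\,P_0(\mathrm{d}y\mid Z_i),
\]
where $\bar f_i(y)=\E[f(X_i,y,Z_i)\mid\X_{()},\Y_{-i},\Z]$. Neither the first term nor the law of $(\bar f_i,Z_i)$ depends on $t_i$.

The ratio $\varphi(u)/u^2=\int_0^1(1-s)(1+su)^{-1}\mathrm{d}s$ decreases on $[-1,1]$, equals $1/2$ at $0$, and exceeds $1/3$ at $1$. Hence $\varphi(\eps u)\le\lambda\varphi(u)$ for $|u|\le1$, where $\lambda=\min(1,2\eps^2)$. So replacing $t_i=\eps$ by an independent Bernoulli$(\lambda)$ value cannot decrease the mean of $\mathcal I$. Doing this for each $i$ gives
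\[
\mathcal I(\eps,\dots,\eps)\le\E_S\,I(\X_{()};\Y_S\mid\Z),
\]
where $S$ contains each index independently with probability $\lambda$, and the right-hand side is computed under $(1+f)P_0$. The $Y_i$ are independent given $\Z$, so $I(\X_{()};Y_i\mid\Y_{S'},\Z)=I(\X_{()},\Y_{S'};Y_i\mid\Z)$ increases with $S'\not\ni i$. It follows that
\[
I(\X_{()};\Y_S\mid\Z)\le\sum_{i\in S}I(\X_{()};Y_i\mid Y_1,\dots,Y_{i-1},\Z).
\]
The mean of this sum is $\lambda\,\mathcal I(1,\dots,1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mathcal R=\{\pcrt\le\alpha'\}$, so that $P_0(\mathcal R)\le\alpha'$. If $(\X,\W)\in\mathcal R$ and $T(\X',\W)\ge T(\X,\W)$, then $(\X',\W)\in\mathcal R$. Hence $\pcpt\le P_0(\mathcal R\mid\G)$ on $\mathcal R$. The event in~\eqref{eq:every} is thus contained in
\[
\mathcal E=\{P_0(\mathcal R\mid\G)>\alpha\}\in\G,
\]
and $P_0(\mathcal E)\le\alpha'/\alpha$ by Markov's inequality. Data processing for the indicator of $\mathcal E$ gives
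\[
P(\mathcal E)\log(\alpha/\alpha')\le I(\X_{()};\Y\mid\Z)+\log2.
\]
Lemma~\ref{lem:info} now proves~\eqref{eq:every}.

Next let $T=\sum_i\log r(X_i,W_i)$ and $a=n\eps^2\sigma^2$. Under $P$, the statistic has mean $n\E_0\varphi(\eps f)\ge a/3$ and variance at most $6a$, so $P\{T<a/6\}\le216/a$. Since $\E_0[e^T\mid\W]=1$, Markov's inequality gives $\pcrt\le e^{-T}$. If $a\ge12\log(1/\alpha)$, both bounds in~\eqref{eq:lr} follow, the second by taking $\alpha'=e^{-a/6}$ in~\eqref{eq:every}. Otherwise both are trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rootn}]
For (a), choose $B_n$ with $B_n/n\to\infty$ and $P\{L<B_n\}\to0$, and apply Theorem~\ref{thm:hard} to $A=\{L\ge B_n\}$.

For (b), note that $\theta_n\to0$. Write $f_i=f(X_i,W_i)$ and $S_n=n^{-1/2}\sum_if_i$. For fixed $s\in\R$, let $\Lambda_s=\prod_i(1+sf_i/\sqrt n)$. Lemma~\ref{lem:info}, applied to $f$ or $-f$, and Pinsker's inequality show that $\E_0[\Lambda_s\mid\G]\to1$ in $L^1$. Under $P_0$, the difference $\Lambda_s-\exp(sS_n-s^2\sigma_*^2/2)$ tends to zero in probability and is bounded in $L^2$, so it tends to zero in $L^1$. Hence
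\[
\E_0[e^{sS_n}\mid\G]\to e^{s^2\sigma_*^2/2}\quad\text{in probability.}
\]
Along any subsequence there is a further one on which this holds almost surely for all rational $s$. The conditional law of $S_n$ given $\G$ therefore converges weakly to $N(0,\sigma_*^2)$, in probability. Since $T=tS_n-t^2\sigma_*^2/2+o_{P_0}(1)$, we obtain $\pcpt=1-\Phi(S_n/\sigma_*)+o_{P_0}(1)$. By contiguity this also holds under $P$, where $S_n$ converges to $N(t\sigma_*^2,\sigma_*^2)$ by Le Cam's third lemma. This gives the stated power.

For the CRT, the same argument applies with $\W$ in place of $\G$. No condition on $L$ is needed, because $\E_0[\Lambda_s\mid\W]=1$.
\end{proof}

\subsection{Proving the quadratic gap}

We use the collision estimate of Goldreich and Ron~\cite{goldreich}. In $n$ independent draws from a probability vector $p$, the number of tied pairs has mean $\binom n2\|p\|_2^2$ and variance at most $\binom n2\|p\|_2^2+n^3\|p\|_2^3$. By Chebyshev's inequality, there is a universal $C_0$ such that
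\begin{equation}\label{eq:ties}
n\|p\|_2\ge C_0\quad\Longrightarrow\quad\mathbb P\left\{\text{number of tied pairs}\ge\tfrac12\tbinom n2\|p\|_2^2\right\}\ge0.95.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The bounds $\nopt\ge c\sqrt B$ and $\ncpt\le CB$ follow from Corollary~\ref{cor:square}. For the other two, set
\[
\delta=0.01,\qquad\beta=\delta^2/10,\qquad\eta=\beta\delta/4.
\]
Let $d$ be the smallest even integer with $2\eta^2d\ge\log(8B^4)$, and recall that $m=dB$. Draw the words $c^1,\dots,c^{B^3}$ independently and uniformly.

\medskip\noindent\emph{Step 1: the words form a sampler.}
This is the usual probabilistic construction of an averaging sampler; see~\cite{zuckerman} for the notion. For a set $E$ of $x$ values, call an index $N$ \emph{bad for $E$} if $|Q(E\mid N,S)-\mu(E)|>\eta$ for some shift $S$. By Hoeffding's inequality, each index is bad with probability at most $2Be^{-2\eta^2d}\le1/(4B^3)$, independently of the others. The probability that at least $m$ indices are bad is therefore at most $4^{-m}$. There are $2^m$ sets, so with probability at least $1-2^{-m}$,
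\begin{equation}\label{eq:sampler}
\text{every set $E$ has fewer than $m$ bad indices.}
\end{equation}

\medskip\noindent\emph{Step 2: the CPT cannot move the data.}
Suppose that some permutation of positive weight changes $\X$. Then there is a cycle of distinct observations $i_1,\dots,i_l$, with $l\ge2$, such that $q(X_{i_{a+1}}\mid Z_{i_a})>0$ for all $a$ modulo $l$, and the $X$ values on the cycle are not all equal. The positions $J_{i_a}$ cannot all be equal, because each $z$ allows only one value of $x$ at a given position.

Condition on the indices, shifts and positions of the sample, and suppose that the indices are distinct. The shifted words of the $n$ observations are then independent and uniform. A given cycle requires the words of $i_a$ and $i_{a+1}$ to agree at position $J_{i_{a+1}}$, for each $a$. When the positions are not all equal, the constraints at each position form a union of paths, so together they hold with probability $B^{-l}$. For $n=\lfloor B/4\rfloor$, the probability over words and data that the CPT can change $\X$ is thus at most
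\[
\frac{n^2}{B^3}+\sum_{l\ge2}\Big(\frac nB\Big)^l\le0.1.
\]
By Markov's inequality, with probability at least $0.8$ over the words, the corresponding probability over the data is at most $1/2$. Fix words for which this and~\eqref{eq:sampler} both hold. The event in question increases with $n$. So for every $n\le B/4$ and every statistic, $\pcpt=1$ with probability at least $1/2$. Hence $\ncpt\ge B/4$.

\medskip\noindent\emph{Step 3: the new test has power.}
Let $n=\lceil C_1\sqrt m\rceil$ for a large universal constant $C_1$. Under $P$, the first condition fails with probability at most $n^2/B^3$. The indicators of ties in $X$ are pairwise independent, so the second fails with probability at most $m/\binom n2$. The covariance of $Y$ and $\chi(X)$ is $1/2$, so the third fails with probability at most $C/n$. The power is at least $0.9$ when $C_1$, and then $B$, is large enough.

\medskip\noindent\emph{Step 4: the new test is valid.}
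Take any $P'\in\mathcal N(q)$, with associated function $h$, and write $\E'$ for its expectation. We show that one of the three conditions fails with probability at least $0.95$. Let $E_0$ be a set of $\lceil\beta m\rceil\le2\beta m$ points at which $h$ is largest, and let $h_0$ be the minimum of $h$ on $E_0$.

First suppose that $P'\{X\in E_0\}>\delta$. The law $p$ of $X$ then has $\|p\|_2^2\ge\delta^2/(2\beta m)=5/m$, and by~\eqref{eq:ties} the second condition fails with probability at least $0.95$.

Now suppose that $P'\{X\in E_0\}\le\delta$. Then $h_0>0$, since otherwise $h$ would vanish outside $E_0$. Put $\tilde h=\min(h/h_0,1)$, so that $\mu(\tilde h)\ge\beta$. Consider the $2/\eta$ sets
\[
\{\tilde h\ge i\eta,\ \chi=1\}\quad\text{and}\quad\{\tilde h\ge i\eta,\ \chi=-1\},\qquad i=1,\dots,1/\eta.
\]
By~\eqref{eq:sampler}, at most $2m/\eta$ indices are bad for one or more of them. If these indices have $P'$-probability above $\delta$, the law $p$ of $N$ has $\|p\|_2^2\ge\delta^2\eta/(2m)$. For large $C_1$, \eqref{eq:ties} then shows that the first condition fails with probability at least $0.95$.

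In the remaining case, the bad indices have probability at most $\delta$. For any $z$ whose index is not bad, rounding $\tilde h$ down to a multiple of $\eta$ gives
\[
|Q(\tilde h\mid z)-\mu(\tilde h)|\le4\eta,\qquad|Q(\chi\tilde h\mid z)-\mu(\chi\tilde h)|\le4\eta.
\]
Hence $Q(\chi\tilde h\mid z)/Q(\tilde h\mid z)$ is within $8\eta/\beta=2\delta$ of the constant $b=\mu(\chi\tilde h)/\mu(\tilde h)$. Since $h=h_0\tilde h+(h-h_0)_+$, the law of $X$ given $Z=z$ under $P'$ is a mixture of the law proportional to $\tilde h\,Q(\cdot\mid z)$ and a law supported on $E_0$. The second component has weight at most $P'\{X\in E_0\mid Z=z\}$. Therefore
\[
\big|\E'[\chi(X)\mid Z=z]-b\big|\le2\delta+2P'\{X\in E_0\mid Z=z\}.
\]
For a bad index the left-hand side is at most $2$, so its mean under $P'$ is at most $6\delta$. By conditional independence,
\[
\big|\mathrm{Cov}_{P'}(Y,\chi(X))\big|=\Big|\E'\big[(Y-\E'Y)\big(\E'[\chi(X)\mid Z]-b\big)\big]\Big|\le12\delta=0.12.
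\]
The third condition then fails with probability at least $1-C/n\ge0.95$.

The test is thus valid at level $0.05$, and $\nopt\le\lceil C_1\sqrt m\rceil\le C\sqrt{B\log B}$.
\end{proof}

\end{document}
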